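# SPANNING OF MASTER FUNDS IN PORTFOLIO ANALYSIS WITH LAW-INVARIANT DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

When risk is measured by standard deviation, the master funds belonging to different risk-free rates are all combinations of two fixed portfolios. We ask which deviation measures admit a bound of this kind, with two replaced by any number independent of the market. The question is answered for lower semicontinuous, law-invariant measures on an atomless space that are finite on simple random variables. If all finite-scenario markets are allowed, only multiples of standard deviation qualify. For any other measure, any $n$ linearly independent unit-cost portfolios of $n$ instruments are the unique master funds, at $n$ prescribed distinct rates, of some arbitrage-free market. If only complete finite-scenario markets are allowed, a bound exists exactly when the risk envelope is determined by finitely many moments. The least bound can then be any integer from 2 upward, except 3 and 5.

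**Keywords:** *deviation measures, master funds, two-fund theorem, risk envelopes, law invariance, complete markets, moment conditions.*

## 1 Introduction

Classical portfolio theory has two mutual fund theorems. According to the one-fund theorem, investors who face a given risk-free rate need only one portfolio of risky instruments, the master fund. The two-fund theorem of Merton [15] and Black [2] tells what happens when that rate moves. The master fund moves too, but it remains a combination of two fixed portfolios, however many instruments are traded.

Rockafellar, Uryasev and Zabarankin extended the first theorem to general deviation measures in [18], where they also studied how the type of a master fund depends on the rate. In [19] they characterized master funds through risk envelopes and generalized betas. The second theorem does not extend in the same way, as a counterexample of Maier-Paape and Zhu [14] shows. That leaves open whether three funds, or a hundred, might serve instead. For a given deviation measure, how many funds are needed to span its master funds at all rates?

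We answer this for law-invariant measures, under assumption (A) below and for markets with finitely many scenarios. Over all such markets, the number is two for multiples of standard deviation and infinite otherwise. In the latter case the master funds at $n$ distinct rates can be any $n$ linearly independent portfolios of unit cost (Theorem 2). Complete markets behave differently. There the number is finite if and only if the risk envelope is determined by finitely many moments (Theorem 3), and its possible values are exactly
$$2,\ 4,\ 6,\ 7,\ 8,\ 9,\ \ldots\quad\text{and}\quad\infty$$
(Theorem 5). The measures needing four funds form an explicit two-parameter family (Theorem 4). Those derived from coherent risk measures always have an infinite fund number.

Earlier characterizations of fund separation concern other settings. Cass and Stiglitz [3] and Dybvig and Liu [8] determined utility functions for which a few funds suffice as wealth varies. Ross [20] restricted the distribution of returns instead; see [9] for recent work in that direction. Additional funds tied to skewness and kurtosis appear in the small-risk expansions of [4]. Here the varying quantity is the risk-free rate, and the spanning is exact.

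The case of two funds is geometrically close to the Blaschke–Kakutani characterization of ellipsoids [12, 11], and we claim little novelty for it. Our contribution is the treatment of an arbitrary number of funds. We assume neither differentiability nor uniqueness of optimal portfolios, both of which can fail for common deviation measures [19, 10].

Section 2 restates the question in terms of a polar functional. Section 3 shows that linear dependence among its gradients forces it to depend on finitely many moments. The portfolio theorems are derived in Section 4, and examples realizing all possible fund numbers follow in Section 5.

We first fix the setting. The probability space $(\Omega,\mathcal M,P)$ is atomless, and random variables (r.v.'s) belong to $\mathcal L^2=\mathcal L^2(\Omega,\mathcal M,P)$. An r.v. is *simple* if it takes finitely many values. The letter $\Pi$ denotes a finite partition of $\Omega$ into cells of positive probability. The r.v.'s constant on its cells form a Euclidean space $\mathcal L(\Pi)$ with inner product $E[XY]$. "Almost every" point of such a space refers to Lebesgue measure. We write $\sigma$ for standard deviation and $\mu_j(Y)=E(Y-EY)^j$.

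A *deviation measure* [17] is a functional $\mathcal D:\mathcal L^2\to[0,\infty]$ that is

(D1) unchanged by the addition of constants,

(D2) positively homogeneous, with $\mathcal D(0)=0$,

(D3) subadditive,

(D4) positive on nonconstant r.v.'s.

Except in Example 4, we assume throughout that

(A) $\mathcal D$ is lower semicontinuous, finite on simple r.v.'s, and law invariant.

Law invariance means that $\mathcal D(X)$ depends only on the distribution of $X$. All the examples in [19] satisfy (A). The *risk envelope* of $\mathcal D$ is
$$\mathcal Q=\{\,Q\mid EX-E[XQ]\le\mathcal D(X)\text{ for all }X\,\}.\tag{1.1}$$
By [17, Theorem 1], $\mathcal D(X)=EX-\inf_{Q\in\mathcal Q}E[XQ]$. The same theorem identifies the envelopes of lower semicontinuous deviation measures. They are the nonempty closed convex sets of r.v.'s with mean 1 that contain, for each nonconstant $X$, some $Q$ with $E[XQ]<EX$.

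A *market* is a vector $r=(r_1,\dots,r_n)$ of simple r.v.'s, the rates of return of the risky instruments, such that $x\cdot r$ is nonconstant for every $x\ne0$. It is *complete* if $1,r_1,\dots,r_n$ is a basis of some $\mathcal L(\Pi)$. For a risk-free rate $r_0$, the portfolio problem of [18, 19], with the required excess return normalized to 1, is
$$\mathcal P(r_0)\qquad\text{minimize }\ \mathcal D(x\cdot r)\ \text{ subject to }\ \sum\nolimits_{i=1}^n x_i(Er_i-r_0)\ge1 .$$
It has a solution unless all the $Er_i$ equal $r_0$ [19, Theorem 1]. A *master fund* is a positive multiple of a solution whose coordinates add up to $1$, $-1$ or $0$. It is of *positive type* when the sum is 1.

We call $r_0$ *viable* if the $Er_i$ are not all equal to $r_0$ and there is a simple $Q>0$ with $EQ=1$ and $E[Qr_i]=r_0$ for all $i$. The latter condition expresses the absence of arbitrage.

**Definition 1** (fund numbers). *For a market $r$, let $N(\mathcal D,r)$ be the least dimension of a subspace of $\mathbb R^n$ that contains a solution of $\mathcal P(r_0)$ for every viable $r_0$. Let $N(\mathcal D)$ be the supremum of $N(\mathcal D,r)$ over all markets, and let $N_c(\mathcal D)$ be its supremum over complete markets.*

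Only one solution per rate has to lie in the subspace, so nonuniqueness cannot inflate these numbers.

**Definition 2** (moment order). *The moment order $d(\mathcal D)$ is the least $k\ge1$ such that, whenever two simple r.v.'s have the same first $k$ moments, either both belong to $\mathcal Q$ or neither does. If there is no such $k$, then $d(\mathcal D)=\infty$.*

We use one known result on law invariance [5, 1]. Write $X\preceq X'$ if $E\varphi(X)\le E\varphi(X')$ for all convex $\varphi:\mathbb R\to\mathbb R$.

(L) If $f:\mathcal L^2\to(-\infty,\infty]$ is proper, convex, lower semicontinuous and law invariant, then its conjugate is law invariant, and $X\preceq X'$ implies $f(X)\le f(X')$.

We have $E[X|\Pi]\preceq X$, and such conditional expectations approximate $X$ in $\mathcal L^2$. Hence
$$\mathcal D(X)=\sup\nolimits_\Pi\mathcal D(E[X|\Pi]),\qquad Q\in\mathcal Q\iff E[Q|\Pi]\in\mathcal Q\text{ for all }\Pi.\tag{1.2}$$
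Thus simple r.v.'s determine both $\mathcal D$ and $\mathcal Q$. Also, if $T$ is the truncation of $X$ to a bounded interval, then
$$\mathcal D(T)\le\mathcal D(X).\tag{1.3}$$
Indeed, for convex $\varphi$ with right derivative $\varphi'$, the difference $E\varphi(X-EX)-E\varphi(T-ET)$ is at least $\operatorname{covar}(\varphi'(T-ET),X-T)$. This is nonnegative because both arguments are nondecreasing functions of $X$.

## 2 Polar Functionals With Their Subgradients

Put $\mathcal X=\{X\mid EX=0,\ \mathcal D(X)\le1\}$. The *polar* of $\mathcal D$ and its subgradient sets are
$$\mathcal G(Y)=\sup_{X\in\mathcal X}E[XY],\qquad \partial\mathcal G(Y)=\{\,X\in\mathcal X\mid E[XY]=\mathcal G(Y)\,\}.\tag{2.1}$$
As for any lower semicontinuous convex functional, the graph of $\partial\mathcal G$ is closed in $\mathcal L^2\times\mathcal L^2$.

**Proposition 1** (properties of the polar).

(a) *$\mathcal G$ is sublinear, law invariant, unchanged by the addition of constants, and positive on nonconstant r.v.'s. Moreover $\mathcal Q=\{Q\mid EQ=1,\ \mathcal G(-Q)\le1\}$.*

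(b) *There is a constant $\kappa$ such that, for bounded $Y,Y'$ and for $X\in\mathcal X$,*
$$|\mathcal G(Y)-\mathcal G(Y')|\le\kappa\|Y-Y'\|_\infty,\qquad E|X|\le\kappa.\tag{2.2}$$

(c) *At $Y\in\mathcal L(\Pi)$, the subgradient set of the restriction of $\mathcal G$ to $\mathcal L(\Pi)$ is the nonempty set $\partial_\Pi\mathcal G(Y)=\partial\mathcal G(Y)\cap\mathcal L(\Pi)$. Each $X$ in it satisfies $X(\omega)\le X(\omega')$ whenever $Y(\omega)<Y(\omega')$.*

**Proof.** Law invariance comes from (L), applied to the indicator of $\mathcal X$. Positivity holds because a nonconstant $Y$ has positive covariance with some simple r.v. The rest of (a) is immediate from (1.1) and (2.1).

By (1.2), conditioning on $\Pi$ maps $\mathcal X$ into itself. The restriction of $\mathcal G$ to $\mathcal L(\Pi)$ is therefore the support function of the compact convex set $\mathcal X\cap\mathcal L(\Pi)$, which gives the first claim in (c). If the second failed on two cells, we could exchange the values of $X$ on subsets of these cells having equal positive probability. That would preserve the law of $X$ and increase $E[XY]$, which is impossible.

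For (b), let $R=\pm1$ with equal probabilities. Then $\mathcal G(R)<\infty$, and $Y\preceq R$ whenever $EY=0$ and $|Y|\le1$. Hence $\mathcal G(Y)\le\kappa\|Y\|_\infty$ for all bounded $Y$, with $\kappa=2\mathcal G(R)$. Sublinearity yields the first inequality in (2.2), and the choice $Y=\operatorname{sign}X$ yields the second. □

The exchange argument is the familiar one that orders efficient payoffs by state prices [7].

We call $Y\in\mathcal L(\Pi)$ *$\Pi$-smooth* if the restriction of $\mathcal G$ is differentiable at $Y$. Then $\partial_\Pi\mathcal G(Y)$ has a single element, the gradient $\nabla_\Pi\mathcal G(Y)$. Almost every $Y\in\mathcal L(\Pi)$ is $\Pi$-smooth [16, Theorems 25.1 and 25.5]. Constants are not, when $\Pi$ has more than one cell.

The next statement is a polar form of the optimality rule in [19, Theorem 4].

**Proposition 2** (optimal portfolios as subgradients). *Let $r$ be a market in $\mathcal L(\Pi)$, and let $Z\in\mathcal L(\Pi)$ be nonconstant with*
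$$Er_i-r_0=\operatorname{covar}(r_i,Z)\quad\text{for }i=1,\dots,n.\tag{2.3}$$
*If the set $S=\{x\mid x\cdot(r-Er)\in\partial_\Pi\mathcal G(Z)\}$ is nonempty, then the solution set of $\mathcal P(r_0)$ is $S/\mathcal G(Z)$. If in addition $Z-EZ<1$, then $r_0$ is viable.*

**Proof.** Every feasible $x$ satisfies
$$1\le\operatorname{covar}(x\cdot r,Z)\le\mathcal G(Z)\,\mathcal D(x\cdot r).$$
By (2.1), $x$ is feasible and attains the resulting lower bound $1/\mathcal G(Z)$ if and only if $\mathcal G(Z)x\in S$. For viability, take $Q=1-(Z-EZ)$. □

In a complete market, a change in the rate moves $Z$ along a line.

**Proposition 3** (complete markets and lines). *Let $k\ge1$.*

(a) *If $N_c(\mathcal D)\le k$, then for all $\Pi$ and $A,B\in\mathcal L(\Pi)$, the gradients at the $\Pi$-smooth points of the form $A-tB$ span a space of dimension at most $k$.*

(b) *Suppose that for all $\Pi$ and $A,B\in\mathcal L(\Pi)$, some subspace of dimension at most $k$ meets $\partial_\Pi\mathcal G(A-tB)$ whenever $A-tB$ is nonconstant. Then $N_c(\mathcal D)\le k$.*

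**Proof.** In (a) we may suppose that $B$ is nonconstant, and it suffices to consider finitely many smooth points $A-t_jB$. Choose a basis $H_1,\dots,H_n$ of the mean-zero elements of $\mathcal L(\Pi)$ with $\operatorname{covar}(H_i,B)=1$ for all $i$. For $\eta>0$, the returns
$$r_i=\eta^{-1}H_i+\operatorname{covar}(H_i,A)$$
form a complete market in which (2.3) holds with $Z=\eta(A-r_0B)$. For small $\eta$, Proposition 2 shows that every $t_j$ is viable and that $\mathcal P(t_j)$ has a unique solution. The linear map $x\mapsto x\cdot(r-Er)$ takes this solution to a positive multiple of $\nabla_\Pi\mathcal G(A-t_jB)$, and (a) follows.

For (b), consider any complete market. The same map is then a bijection onto the mean-zero elements of $\mathcal L(\Pi)$. There exist $A,B\in\mathcal L(\Pi)$ with $\operatorname{covar}(r_i,A)=Er_i$ and $\operatorname{covar}(r_i,B)=1$ for all $i$. Apply Proposition 2 with $Z=A-r_0B$, and take the preimage of the given subspace. □

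## 3 Conditions for Finite Moment Order

By Proposition 1(a), for $\lambda>0$ we have $\mathcal G(Y)\le\lambda$ if and only if $1-(Y-EY)/\lambda\in\mathcal Q$. So $d(\mathcal D)\le k$ means that $\mathcal G(Y)$, for simple $Y$, depends only on the first $k$ moments of $Y$.

We approach this property through subgradients. Call a bounded r.v. $Y$ *$k$-polynomial* if $p(Y)\in\partial\mathcal G(Y)$ for some polynomial $p$ of degree less than $k$. By (2.1), this depends only on the law of $Y$.

**Proposition 4** (limits of polynomial subgradients). *Suppose uniformly bounded $k$-polynomial r.v.'s $Y^\nu$ converge in law to an r.v. $Y$ whose support has at least $k$ points. Then $Y$ is $k$-polynomial and $\mathcal G(Y^\nu)\to\mathcal G(Y)$.*

**Proof.** Using quantile functions, we may assume almost sure convergence. On polynomials of degree less than $k$, the expression $E|p(Y)|$ is a norm, and $E|p(Y^\nu)|$ converges to it uniformly on the unit sphere. The polynomials $p^\nu$ belonging to the $Y^\nu$ satisfy $E|p^\nu(Y^\nu)|\le\kappa$, so they form a bounded sequence.

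Along any subsequence with $p^\nu\to p$, closedness of the graph gives $p(Y)\in\partial\mathcal G(Y)$. Furthermore $\mathcal G(Y^\nu)=E[p^\nu(Y^\nu)Y^\nu]\to E[p(Y)Y]=\mathcal G(Y)$. □

**Definition 3** (test pairs). *Given finitely many distinct numbers $\rho_i$, a test pair consists of elements $A,B$ of some $\mathcal L(\Pi)$ such that each $A-\rho_iB$ is $\Pi$-smooth and its gradient $X_i$ satisfies $E[X_iB]>0$.*

The positivity condition will later produce master funds of positive type.

**Theorem 1** (dependent gradients force finite moment order). *Let $k\ge1$, and fix distinct numbers $\rho_0,\dots,\rho_k$. If the gradients $X_0,\dots,X_k$ are linearly dependent for every test pair, then $d(\mathcal D)\le k$.*

**Proof.** In Steps 1–3 we show that $Y$ is $k$-polynomial whenever it has a density that is positive on a bounded interval $(a,b)$ and zero elsewhere. Step 4 deduces the theorem.

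*Step 1: test pairs on a disk.* By law invariance we may assume there is an r.v. $U$, uniform on $(-1,1)$ and independent of $Y$. Put
$$V=U\sqrt{(b-Y)(Y-a)},\qquad W=(Y,V).$$
The law $\pi$ of $W$ is carried by a closed disk $K$ and has a positive density on its interior. For $\varepsilon>0$, define
$$\ell_i(y,v)=y-\rho_i\varepsilon(y+\varepsilon v),\qquad i=0,\dots,k.$$
The determinant of $\ell_i$ and $\ell_j$ is $\varepsilon^2(\rho_i-\rho_j)$, so no two of these linear forms are proportional. Each $\ell_i$ attains its maximum and minimum over $K$ at single points $e_i^+$ and $e_i^-$, and these $2k+2$ points are distinct.

Choose partitions $\Pi^\nu$ and pairs $W^\nu=(Y^\nu,V^\nu)\in\mathcal L(\Pi^\nu)^2$, with values in $\operatorname{int}K$, that converge uniformly to $W$. After arbitrarily small perturbations, each $\ell_i(W^\nu)$ is $\Pi^\nu$-smooth and takes distinct values on distinct cells. By Proposition 1(c), its gradient has the form
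$$X_i^\nu=f_i^\nu(\ell_i(W^\nu))\quad\text{with }f_i^\nu:\mathbb R\to\mathbb R\text{ nondecreasing.}$$

We have $\ell_i(W^\nu)=A-\rho_iB$ for $A=Y^\nu$ and $B=\varepsilon(Y^\nu+\varepsilon V^\nu)$. By (2.2),
$$\varepsilon^{-1}E[X_i^\nu B]=\mathcal G(\ell_i(W^\nu))+O(\varepsilon)=\mathcal G(Y^\nu)+O(\varepsilon),$$
uniformly in $\nu$. Since $\mathcal G(Y^\nu)\to\mathcal G(Y)>0$, these are test pairs when $\varepsilon$ is small and $\nu$ is large. Fix such an $\varepsilon$. The hypothesis provides coefficients with
$$\sum\nolimits_ic_i^\nu X_i^\nu=0,\qquad\sum\nolimits_i|c_i^\nu|=1.\tag{3.1}$$

*Step 2: passage to the limit.* For $s$ in the open interval $I_i=\ell_i(\operatorname{int}K)$, monotonicity and (2.2) give
$$f_i^\nu(s)\,P\{\ell_i(W^\nu)\ge s\}\le\kappa,\qquad -f_i^\nu(s)\,P\{\ell_i(W^\nu)\le s\}\le\kappa.$$
Both probabilities have positive limits. The $f_i^\nu$ are thus uniformly bounded on compact subsets of $I_i$. Define signed measures $\tau_i^\nu$ on $K$ by $\int h\,d\tau_i^\nu=E[X_i^\nu h(W^\nu)]$. They have total variation at most $\kappa$.

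By Helly's selection theorem and weak* compactness, we can pass to a subsequence along which $c_i^\nu\to c_i$, $f_i^\nu\to f_i$ pointwise on $I_i$, and $\tau_i^\nu\to\tau_i$ weak*. The nondecreasing function $f_i$ has at most countably many discontinuities, and $\ell_i(W)$ has a density. Therefore
$$X_i^\nu\to X_i:=f_i(\ell_i(W))\quad\text{almost surely,}$$
and $X_i$ is integrable by Fatou's lemma.

If a continuous $h$ vanishes near $e_i^\pm$, the r.v.'s $X_i^\nu h(W^\nu)$ are uniformly bounded, so $\int h\,d\tau_i=E[X_ih(W)]$. Hence $\tau_i$ is the sum of $(f_i\circ\ell_i)\,\pi$ and possible point masses at $e_i^\pm$.

From (3.1) we get $\sum_jc_j\tau_j=0$. Fix $i$ with $c_i\neq0$. Because the points $e_j^\pm$ are distinct, $\tau_i$ has no point masses. Integrating $1$ and $\ell_i$ against it, we find
$$EX_i=0,\qquad E[X_i\ell_i(W)]=\lim\nolimits_\nu\mathcal G(\ell_i(W^\nu))=\mathcal G(\ell_i(W)).\tag{3.2}$$
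The absolutely continuous parts of the measures give
$$\sum\nolimits_jc_j\,f_j\circ\ell_j=0\quad\text{almost everywhere in }\operatorname{int}K.\tag{3.3}$$

*Step 3: the limit is a polynomial subgradient.* We use a standard device for sums of functions of linear forms; cf. [6]. For each $j\ne i$, choose $w_j\in\mathbb R^2$ with $\ell_j(w_j)=0$ and $\ell_i(w_j)=1$. Differentiate (3.3), in the sense of distributions, once in each of these $k$ directions. Every term with $j\neq i$ disappears, and we obtain $f_i^{(k)}=0$ on $I_i$. Thus $f_i$ agrees almost everywhere with a polynomial of degree less than $k$.

In particular $X_i$ is bounded. The truncations of $X_i^\nu$ to a bounded interval containing the range of $X_i$ converge to $X_i$ in $\mathcal L^2$. By (1.3) and lower semicontinuity, $\mathcal D(X_i)\le1$. Together with (3.2), this shows that $\ell_i(W)$ is $k$-polynomial. As $\varepsilon\to0$, all the $\ell_i(W)$ converge uniformly to $Y$. By Proposition 4, $Y$ is $k$-polynomial.

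*Step 4: comparison of laws with equal moments.* Suppose first that two laws on $[a,b]$ have the same first $k$ moments and have densities bounded below by $\gamma>0$. For $s\in[0,1]$, let $Y_s$ be the quantile function of their mixture with weights $1-s$ and $s$, evaluated at a fixed r.v. uniform on $(0,1)$. All the $Y_s$ have the same first $k$ moments, and $\|Y_t-Y_s\|_\infty\le|t-s|/\gamma$.

Fix $s$. Take $p$ of degree less than $k$ with $p(Y_s)\in\partial\mathcal G(Y_s)$, and let $\tilde p$ be an antiderivative. Then
$$\mathcal G(Y_t)-\mathcal G(Y_s)\ge E[p(Y_s)(Y_t-Y_s)]=E\tilde p(Y_t)-E\tilde p(Y_s)+O(|t-s|^2)=O(|t-s|^2).$$
This holds for $t$ on both sides of $s$. The Lipschitz function $s\mapsto\mathcal G(Y_s)$ therefore has derivative zero wherever it is differentiable in $(0,1)$, and $\mathcal G(Y_0)=\mathcal G(Y_1)$.

Now take two simple r.v.'s with the same first $k$ moments. Add to each an independent noise uniform on $[-\delta,\delta]$. Then mix both laws, with weight $\delta'$, with the uniform law on an interval containing their supports. These operations preserve the equality of moments and lead to the case just treated. Let $\delta'\to0$, using Proposition 4, and then $\delta\to0$, using (2.2). The two original r.v.'s have the same value of $\mathcal G$. □

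To describe the measures of finite order, we need an elementary fact from the geometry of moment problems; cf. [13].

(M) Let $\phi:\mathbb R^n\to\mathbb R^q$, let $m$ be interior to the convex hull of $\phi(\mathbb R^n)$, and let $T\subset\mathbb R^n$ be finite and nonempty. Then some simple random vector $Z$ has $E\phi(Z)=m$ and takes each value in $T$ with positive probability.

Indeed, let $\bar m$ be the average of $\phi$ over $T$. For small $\delta>0$ we can write $m=\delta\bar m+(1-\delta)m'$ with $m'$ in the convex hull.

Suppose now that $d=d(\mathcal D)$ is finite. It is at least 2, since $\mathcal G$ is positive on nonconstant r.v.'s and zero on constants. For simple $Y$ we can write
$$\mathcal G(Y)=F(m(Y)),\qquad m(Y)=(EY,EY^2,\dots,EY^d).$$
Let $M$ be the interior of the convex hull of the curve $\{(y,\dots,y^d)\mid y\in\mathbb R\}$. At points $m\in M$ where $F$ is differentiable, define
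$$p_m(y)=\sum\nolimits_{j=1}^d j\,\frac{\partial F}{\partial m_j}(m)\,y^{j-1}.$$

**Proposition 5** (measures of finite order). *Let $d=d(\mathcal D)<\infty$.*

(a) *$F$ is locally Lipschitz on $M$. If $Y\in\mathcal L(\Pi)$ takes at least $d$ values, then $m(Y)\in M$. Such a $Y$ is $\Pi$-smooth if and only if $F$ is differentiable at $m(Y)$, and then $\nabla_\Pi\mathcal G(Y)=p_{m(Y)}(Y)$.*

(b) *Every $p_m$ is strictly increasing on $\mathbb R$, and $\deg p_m=d-1$ for $m$ in a set of positive measure. Consequently $d$ is even.*

(c) *Every simple r.v. is $d$-polynomial.*

(d) *One has $d=2$ if and only if $\mathcal D$ is a multiple of $\sigma$.*

**Proof.** If $Y$ takes at least $d$ values, the gradients $jY^{j-1}$ of the $d$ moments are linearly independent. The moment map on $\mathcal L(\Pi)$ is then a submersion at $Y$. Hence $m(Y)\in M$, and the map has a smooth local right inverse taking $m(Y)$ to $Y$. Near $m(Y)$, the function $F$ is the composition of $\mathcal G$ with that inverse. By (M), every point of $M$ arises in this way. The chain rule and (2.2) give (a).

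For (b), let $y<y'$. By (M), there is a simple $Y$ with $m(Y)=m$ that takes at least $d$ values, including $y$ and $y'$. Part (a) and Proposition 1(c) give $p_m(y)\le p_m(y')$. Also $p_m$ is nonconstant, since $Ep_m(Y)=0<E[p_m(Y)Y]$. Being a polynomial, it is strictly increasing and has odd degree.

Suppose $\partial F/\partial m_d=0$ almost everywhere. The locally Lipschitz function $F$ would then be independent of $m_d$ on the convex open set $M$. Take two simple r.v.'s with the same first $d-1$ moments, and add to each an independent noise uniform on $\{\delta,2\delta,\dots,d\delta\}$. The results would have equal values of $\mathcal G$. Letting $\delta\to0$ would contradict the minimality of $d$. This proves (b).

If $Y$ takes at least $d$ values, (c) follows from (a) and Proposition 4 by approximation with $\Pi$-smooth points. Otherwise, take a subgradient from Proposition 1(c) for the partition generated by $Y$, and interpolate it by a polynomial in $Y$.

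If $d=2$, then $\mathcal G(Y)=\mathcal G(\sigma(Y)R)=\mathcal G(R)\sigma(Y)$ for simple $Y$, where $R=\pm1$ with equal probabilities. By polarity in each $\mathcal L(\Pi)$, and then by (1.2), $\mathcal D=\sigma/\mathcal G(R)$. The converse is clear. □

## 4 Applications to the Spanning of Master Funds

For $\mathcal D=\sigma$, the solution of $\mathcal P(r_0)$ is proportional to $\Sigma^{-1}(Er-r_0\mathbf 1)$, where $\Sigma$ is the covariance matrix of $r$. This is the two-fund theorem, $N(\sigma)=2$. Under (A), every measure not proportional to $\sigma$ lies at the opposite extreme.

**Theorem 2** (arbitrary master funds). *Let $\mathcal D$ satisfy (A) and not be a multiple of $\sigma$. Let $n\ge2$, let $\rho_1,\dots,\rho_n$ be distinct numbers, and let $x^1,\dots,x^n\in\mathbb R^n$ be linearly independent, each with coordinate sum 1. Then there is a market of $n$ instruments in which, for every $i$, the rate $\rho_i$ is viable and $x^i$ is the only master fund at that rate. In particular $N(\mathcal D)=\infty$.*

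**Proof.** We will find a partition $\Pi$ and $\Pi$-smooth r.v.'s $Z_1,\dots,Z_n$ whose gradients $X_1,\dots,X_n$ are linearly independent and satisfy
$$E[Z_iX_j]=\alpha_j-\rho_i\gamma_j\quad\text{for all }i,j,\qquad\text{with }\gamma_j>0.\tag{4.1}$$
This suffices. For $\eta>0$, define $r$ by the equations
$$x^j\cdot r=(\eta^{-1}X_j+\alpha_j)/\gamma_j,\qquad j=1,\dots,n.$$
It is a market, because the $X_j$ have mean zero and are linearly independent. By (4.1),
$$x^j\cdot(Er-\rho_i\mathbf 1)=\alpha_j/\gamma_j-\rho_i=\operatorname{covar}(x^j\cdot r,\eta Z_i).$$
The $x^j$ form a basis, so (2.3) holds with $r_0=\rho_i$ and $Z=\eta Z_i$. The set $S$ in Proposition 2 is $\{\eta\gamma_ix^i\}$. For small $\eta$, that proposition gives the conclusion.

If $d(\mathcal D)=\infty$, Theorem 1 with $k=n-1$ provides a test pair $(A,B)$ with independent gradients. We take $Z_i=A-\rho_iB$, $\alpha_j=E[AX_j]$ and $\gamma_j=E[BX_j]$.

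By Proposition 5, the remaining case is $4\le d=d(\mathcal D)<\infty$. Here the gradients of a test pair may have to be dependent. We will change their joint law while preserving the expectations in (4.1).

*Step 1: a test pair with gradients of full degree.* Let $M^*$ be the set of $m\in M$ at which $p_m$ exists and has degree $d-1$. Choose $m^*\in M$ such that every neighborhood of $m^*$ meets $M^*$ in positive measure. By (M), there is a simple $Y^*$ with $m(Y^*)=m^*$ that takes at least $(d+1)(d+2)/2$ values. Let $\Pi^*$ be the partition it generates.

Let $\mathcal N\subset\mathcal L(\Pi^*)$ be the sup-norm ball around $Y^*$ of radius $\theta=\mathcal G(Y^*)/(4\kappa)$. For $Y,Y'\in\mathcal N$ and $X\in\partial\mathcal G(Y)$, (2.2) gives
$$E[XY']\ge\mathcal G(Y)-2\kappa\theta\ge\mathcal G(Y^*)-3\kappa\theta>0.\tag{4.2}$$
Let $\mathcal E$ consist of the $Y\in\mathcal N$ that take at least $d$ values and have $m(Y)\in M^*$. It has positive measure, because the moment map is a submersion at $Y^*$.

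By continuity of translation in $L^1$, for every sufficiently small $B$ the set of $A$ with $A-\rho_iB\in\mathcal E$ for all $i$ has positive measure. Let $B$ range over $\varepsilon\mathcal N$ for a small $\varepsilon>0$. In view of (4.2), we obtain a set of test pairs of positive measure.

The number of cells of $\Pi^*$ is at least the number of monomials of degree at most $d$ in two variables. So for almost every $(A,B)$, the r.v.'s $A^jB^l$ with $j+l\le d$ are linearly independent. Fix one of our test pairs with this property, and put
$$Y_i=A-\rho_iB,\qquad p_i=p_{m(Y_i)}.$$
Let $\lambda_i\ne0$ be the coefficient of $y^{d-1}$ in $p_i$.

*Step 2: a positivity statement.* Let $\mathcal V$ be the space of polynomials on $\mathbb R^n$ of the form
$$\Phi(z)=\sum\nolimits_iq_i(z_i)+\sum\nolimits_{i\ne j}c_{ij}\,z_i\,p_j(z_j),\qquad\deg q_i\le d.$$
We claim that if $\Phi\in\mathcal V$ is nonnegative on $\mathbb R^n$ and $E\Phi(Y_1,\dots,Y_n)=0$, then $\Phi=0$.

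The r.v. $\Phi(Y_1,\dots,Y_n)$ is then zero. By the independence of the monomials in $A$ and $B$, $\Phi$ vanishes on the whole plane
$$\Lambda=\{(a-\rho_1b,\dots,a-\rho_nb)\mid a,b\in\mathbb R\}.$$
Its homogeneous part of degree $d$,
$$\Psi(z)=\lim_{t\to\infty}t^{-d}\Phi(tz)=\sum\nolimits_ih_iz_i^d+\sum\nolimits_{i\ne j}c_{ij}\lambda_jz_iz_j^{d-1},$$
is also nonnegative and zero on $\Lambda$. The Hessian of $\Psi$ is therefore positive semidefinite at every point of $\Lambda$.

Fix $i$, and consider the point $z\in\Lambda$ with $z_j=\rho_i-\rho_j$. Its only zero coordinate is $z_i$. Since $d\ge4$, every term of $\partial^2\Psi/\partial z_i^2$ contains a factor $z_i$, so the $i$th diagonal entry of the Hessian is zero. The whole $i$th row must then be zero. For $j\ne i$ this says
$$(d-1)\,c_{ij}\lambda_jz_j^{d-2}=0.$$
Hence all the $c_{ij}$ vanish, and $\Phi=\sum_iq_i(z_i)$. The gradient of $\Phi$ is zero on $\Lambda$, where each coordinate takes all real values. So every $q_i$ is constant, and $\Phi=0$.

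*Step 3: changing the joint law.* Let $1,\phi_1,\dots,\phi_q$ be a basis of $\mathcal V$, and let $\phi=(\phi_1,\dots,\phi_q)$. The point $E\phi(Y_1,\dots,Y_n)$ is interior to the convex hull of $\phi(\mathbb R^n)$. Otherwise a supporting hyperplane would yield a nonzero $\Phi$ of the kind excluded in Step 2.

By (M), there is a simple random vector $(Z_1,\dots,Z_n)$ that takes each value in the grid $\{1,\dots,d\}^n$ with positive probability and gives every member of $\mathcal V$ the same expectation as $(Y_1,\dots,Y_n)$ does. Let $\Pi$ be the partition it generates.

Each $Z_i$ takes at least $d$ values, and $m(Z_i)=m(Y_i)$. By Proposition 5(a), $Z_i$ is $\Pi$-smooth with gradient $X_i=p_i(Z_i)$. Moreover
$$E[Z_iX_j]=E[Y_i\,p_j(Y_j)]=E[A\,p_j(Y_j)]-\rho_iE[B\,p_j(Y_j)],$$
which is (4.1). Finally, a relation $\sum_ic_iX_i=0$ would give $\sum_ic_ip_i(z_i)=0$ throughout the grid. Since each $p_i$ is strictly increasing, all the $c_i$ would be zero. □

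Taking the $x^i$ to be the unit vectors, we get a market in which each instrument is by itself the master fund at some rate. For finite $\mathcal D$, the CAPM-like relations of [19, Theorem 5] then give $(Er_j-\rho_i)/(Er_i-\rho_i)$ as a generalized beta of $r_j$ with respect to $r_i$. This $n\times n$ matrix of betas has rank at most two. The corresponding matrix of classical betas is nonsingular in every market.

When the moment order is finite, the incompleteness permitted in Theorem 2 is essential for large $n$, as the next result shows.

**Theorem 3** (fund theorems in complete markets). *Under (A), $N_c(\mathcal D)$ is finite if and only if $d=d(\mathcal D)$ is finite. In that case $d$ is even and*
$$d\le N_c(\mathcal D)\le\tfrac12d(d+1)-1.\tag{4.3}$$

**Proof.** If $N_c(\mathcal D)\le k$, Proposition 3(a) verifies the hypothesis of Theorem 1, so $d\le k$.

Conversely, let $d$ be finite. It is even by Proposition 5(b). By Proposition 5(c), each set $\partial_\Pi\mathcal G(A-tB)$ contains a polynomial in $A-tB$ of degree less than $d$. Having mean zero, this subgradient lies in the span of the r.v.'s
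$$A^jB^l-E[A^jB^l],\qquad 1\le j+l\le d-1.$$
There are $\frac12d(d+1)-1$ of these, and Proposition 3(b) applies. □

For $d=2$ the bounds in (4.3) coincide, so the fund number 3 is already excluded. For $d=4$ they leave the range from 4 to 9. The monotonicity of the polynomials $p_m$ rules out one more value.

**Theorem 4** (at most five funds). *Suppose $\mathcal D$ satisfies (A) and $N_c(\mathcal D)\le5$. Then either $\mathcal D$ is a multiple of $\sigma$ and $N_c(\mathcal D)=2$, or*
$$\mathcal Q=\{\,Q\in\mathcal L^4\mid EQ=1,\ a\,\mu_4(Q)+b\,\sigma^4(Q)\le1\,\}\quad\text{with }a>0,\ b\ge0,\tag{4.4}$$
*and $N_c(\mathcal D)=4$.*

**Proof.** By Theorem 3, the moment order is 2 or 4. Order 2 gives the first alternative, so assume it is 4.

Let $\Pi$ have $J\ge10$ cells of equal probability, and let $\mathcal L_0$ be the mean-zero part of $\mathcal L(\Pi)$. By Proposition 5, for almost every $Y\in\mathcal L_0$,
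$$\nabla_\Pi\mathcal G(Y)=a_0(Y)+a_1(Y)Y+a_2(Y)Y^2+a_3(Y)Y^3.$$
The coefficient $a_j$ is measurable, invariant under permutations of the cells, and positively homogeneous of degree $-j$. Because the polynomial is strictly increasing,
$$a_3\ge0,\qquad a_2^2\le3a_1a_3,\qquad a_1>0\ \text{ where }a_3=0.\tag{4.5}$$

For almost every $(A,B)\in\mathcal L_0^2$, the ten monomials in $A,B$ of degree at most 3 are linearly independent, and $a_j(t):=a_j(A+tB)$ is defined for almost every $t$. Expand the gradient at $A+tB$ in these monomials. The coefficient of $A^{j-l}B^l$ is $\binom jl t^la_j(t)$. Proposition 3(a) therefore implies that, modulo null functions,
$$\dim\operatorname{span}\{\,t^la_j(t)\mid 1\le j\le3,\ 0\le l\le j\,\}\le5.\tag{4.6}$$

Suppose $a_3(t)$ were zero on one set of positive measure and positive on another. The six functions $a_1,ta_1,a_3,ta_3,t^2a_3,t^3a_3$ would then be independent, as one sees by restricting a linear relation to the first set and then to the second. This contradicts (4.6). By Fubini's theorem, for almost every pair of points of $\mathcal L_0$, the coefficient $a_3$ vanishes at both or at neither. So either $a_3=0$ almost everywhere on $\mathcal L_0$, or $a_3>0$ almost everywhere.

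In the first case $a_2=0$ almost everywhere as well, and the gradient of $\mathcal G$ is almost everywhere parallel to that of $\mathcal H=\sigma$.

In the second case put $u=a_2/a_3$ and $v=a_1/a_3$, so that $u^2\le3v$. On almost every line, (4.6) makes the six functions $1,t,t^2,t^3,v,tv$ dependent. Hence $v$ agrees almost everywhere with a polynomial of degree at most 3 divided by a nonzero polynomial of degree at most 1. A nonnegative rational function has no simple real pole, and a nonnegative polynomial cannot have degree 3. Thus $v$ is a polynomial of degree at most 2 on the line. The function $u$ has a rational representation of the same kind, and $u^2\le3v$ forces it to be a polynomial of degree at most 1.

By Fubini's theorem, there is a basis of $\mathcal L_0$ such that these conclusions hold on almost every line parallel to a basis vector. Lagrange interpolation in one coordinate after another shows that $u$ and $v$ agree almost everywhere with polynomials on $\mathcal L_0$. By homogeneity, $u$ is a linear form and $v$ is a quadratic form. Permutation invariance then gives $u=0$ and $v=c\,\sigma^2$ with $c\ge0$. The gradient of $\mathcal G$ is therefore almost everywhere parallel to
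$$Y^3-EY^3+c\,\sigma^2(Y)Y,$$
and hence to the gradient of $\mathcal H=(\mu_4+c\,\sigma^4)^{1/4}$.

In either case $\mathcal G$ and $\mathcal H$ are homogeneous of degree 1. Euler's identity gives $\nabla\log\mathcal G=\nabla\log\mathcal H$ almost everywhere on the connected set $\mathcal L_0\setminus\{0\}$. Both logarithms are locally Lipschitz there, so $\mathcal G/\mathcal H$ is constant. Consequently
$$\mathcal G^4=a\,\mu_4+b\,\sigma^4\quad\text{on }\mathcal L(\Pi),\qquad a,b\ge0.\tag{4.7}$$

The constants do not depend on $J$, by law invariance and comparison of $J$ and $J'$ with $JJ'$. So (4.7) holds for all simple r.v.'s with rational probabilities. It extends to simple r.v.'s with at least four values by continuity of $F$ on $M$, and then to all simple r.v.'s by (2.2). We have $a>0$ because the order is 4. Formula (4.4) follows from Proposition 1(a) and (1.2), using Jensen's inequality and Fatou's lemma.

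Finally, in any $\mathcal L(\Pi)$, the gradient of the quartic form (4.7) along a line is a polynomial of degree at most 3 in the parameter. It stays in a subspace of dimension at most 4. Proposition 3(b) and (4.3) give $N_c(\mathcal D)=4$. □

## 5 Examples of Fund Numbers

We begin with the measures most often proposed as substitutes for standard deviation.

**Example 1** (envelopes bounded on one side). *Let $\mathcal D$ satisfy (A), and suppose some constant bounds all $Q\in\mathcal Q$ from below, or bounds them all from above. Then $N_c(\mathcal D)=\infty$. This covers the standard lower and upper semideviations, mean absolute deviation, and CVaR deviations and their mixtures. It also covers every such $\mathcal D$ for which $\mathcal D(X)-EX$ is a coherent risk measure.*

**Detail.** Suppose $d=d(\mathcal D)$ were finite. For a simple $Y$ with at least $d$ values, the r.v. $Q=1-(Y-EY)/\mathcal G(Y)$ belongs to $\mathcal Q$ and has $m(Q)\in M$. By (M), there is a simple r.v. with the same moments that takes any prescribed real value with positive probability. It too belongs to $\mathcal Q$, contrary to the bound. Now apply Theorem 3.

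The envelopes of the named measures are listed in [19, Section 2], and each is bounded on at least one side. Coherence corresponds to having $Q\ge0$ throughout $\mathcal Q$ [17]. □

The next two examples share a construction. Let $d$ be even, and let $\Gamma$ be a polynomial in $\mu_2,\dots,\mu_d$. Suppose that, as a functional on $\mathcal L^d$, it is convex, homogeneous of degree $q>0$, and bounded below by a positive multiple of $\mu_d^{q/d}$. The set
$$\mathcal Q=\{\,Q\in\mathcal L^d\mid EQ=1,\ \Gamma(-Q)\le1\,\}\tag{5.1}$$
is convex and weakly compact in $\mathcal L^d$, hence closed and bounded in $\mathcal L^2$. For each bounded $Y$ with mean zero, it contains $1-\varepsilon Y$ when $\varepsilon$ is small. It is therefore the envelope of a finite deviation measure satisfying (A), whose polar on $\mathcal L^d$ is $\Gamma^{1/q}$. Every nonconstant point of $\mathcal L(\Pi)$ is $\Pi$-smooth, with gradient a positive multiple of $\nabla\Gamma$.

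**Example 2** (even fund numbers). *Let $d\ge2$ be even, and take $\Gamma=a\,\mu_d+b\,\sigma^d$ in (5.1), with $a>0$ and $b\ge0$. Then $N_c(\mathcal D)=d$. In particular,*
$$\mathcal D(X)=\min_{C\in\mathbb R}\|X-C\|_{d/(d-1)}\tag{5.2}$$
*has $N_c(\mathcal D)=d$, and every envelope of the form (4.4) has fund number 4.*

**Detail.** At $Y$ with mean zero,
$$d^{-1}\nabla\Gamma(Y)=a\,(Y^{d-1}-EY^{d-1})+b\,\sigma^{d-2}(Y)\,Y.\tag{5.3}$$
Along a line, this is a polynomial of degree at most $d-1$ in the parameter. Proposition 3(b) gives $N_c(\mathcal D)\le d$. If $Y$ takes at least $d$ values, (5.3) is not a polynomial in $Y$ of degree less than $d-1$. By Proposition 5(a) the moment order is therefore $d$, and (4.3) gives the reverse inequality. Formula (5.2) is the case $a=1$, $b=0$, by the duality between $\mathcal L^d$ and $\mathcal L^{d/(d-1)}$. □

Thus $\min_C\|X-C\|_{4/3}$ obeys a four-fund theorem in all complete markets. By Theorem 2, it obeys no fund theorem of any size once incomplete markets are admitted.

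**Example 3** (odd fund numbers). *Let $d\ge4$ be even, and take in (5.1)*
$$\Gamma=\Gamma_0^3+\tfrac12\mu_3^d,\qquad\text{where }\Gamma_0=\mu_d+\sigma^d.$$
*Then $N_c(\mathcal D)=d+3$.*

**Detail.** The functional $\Gamma$ is homogeneous of degree $3d$, and $\Gamma\ge\mu_d^3$. To verify convexity, it is enough to bound its second derivative at $Y$ in a direction $H$, where $EY=EH=0$ and $\Gamma_0(Y)=1$. Write $\sigma$ and $\mu_j$ for their values at $Y$. Discarding nonnegative terms, we have
$$(\Gamma_0^3)''\ge3d\,E\big[(Y^{d-2}+\sigma^{d-2})H^2\big],\qquad(\tfrac12\mu_3^d)''\ge-3d\,|\mu_3|^{d-1}E\big[|Y|H^2\big].$$
Now $|\mu_3|\le\sigma\mu_4^{1/2}\le\sigma\le1$. Hence
$$|\mu_3|^{d-1}|Y|\le\sigma^{d-3}|Y|\le Y^{d-2}+\sigma^{d-2},$$
and $\Gamma''\ge0$.

For $A,B\in\mathcal L(\Pi)$ with mean zero, write
$$\nabla\Gamma_0(A+tB)=\sum\nolimits_{l=0}^{d-1}t^lU_l,\qquad\nabla\mu_3(A+tB)=\sum\nolimits_{l=0}^2t^lV_l.$$
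With $g(t)=\Gamma_0(A+tB)$ and $h(t)=\mu_3(A+tB)$,
$$\nabla\Gamma(A+tB)=3g(t)^2\sum\nolimits_{l=0}^{d-1}t^lU_l+\tfrac d2\,h(t)^{d-1}\sum\nolimits_{l=0}^2t^lV_l.\tag{5.4}$$
Proposition 3(b) gives $N_c(\mathcal D)\le d+3$.

For the lower bound, start with $A=(1,-1,0)$ and $B=(1,1,-2)$ on three equally likely cells. Then $h(t)=2t(1-t^2)$. Refine the partition and perturb $A$ and $B$ slightly, keeping their means zero, so that their monomials of degree at most $d-1$ become linearly independent. The polynomial $h$ still changes sign at least twice, and $g>0$ on $\mathbb R$.

The $d+3$ vectors $U_l,V_l$ are now independent, because their leading monomials $A^{d-1-l}B^l$ and $A^{2-l}B^l$ are distinct. Their coefficients in (5.4) are independent functions of $t$. Indeed, suppose $g^2q_1=h^{d-1}q_2$ with $\deg q_1\le d-1$ and $\deg q_2\le2$. Then $q_1$ has at least $2(d-1)$ real zeros, counted with multiplicity, so $q_1=0$ and $q_2=0$. The vectors (5.4) thus span $d+3$ dimensions, and Proposition 3(a) gives $N_c(\mathcal D)\ge d+3$. □

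**Theorem 5** (the possible fund numbers). *As $\mathcal D$ ranges over the deviation measures satisfying (A), the values of $N(\mathcal D)$ are exactly $2$ and $\infty$. The values of $N_c(\mathcal D)$ are exactly $\infty$ and the integers $k\ge2$ other than $3$ and $5$. Each value is attained by a measure that is finite on all of $\mathcal L^2$.*

**Proof.** The first assertion is Theorem 2 together with $N(\sigma)=2$. Theorem 4 excludes the values 1, 3 and 5 for $N_c$. Example 2 supplies the even numbers, Example 3 the odd numbers from 7 on, and CVaR deviation in Example 1 the value $\infty$. □

The last example shows that law invariance cannot be omitted from Theorem 2.

**Example 4** (a measure tied to a benchmark). *Fix a nonconstant $Z\in\mathcal L^2$, and let $\mathcal D(X)=\sigma(X)+|\operatorname{covar}(X,Z)|$. This finite, continuous deviation measure is not a multiple of $\sigma$, yet $N(\mathcal D)\le3$.*

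**Detail.** Let $c$ be the vector of covariances $\operatorname{covar}(r_i,Z)$. By the optimality rule in [19, Theorem 4], a solution $x$ of $\mathcal P(r_0)$ satisfies
$$\frac{\Sigma x}{\sigma(x\cdot r)}+\theta c=\lambda(Er-r_0\mathbf 1)$$
for some $\theta\in[-1,1]$ and $\lambda>0$. It therefore lies in the span of $\Sigma^{-1}Er$, $\Sigma^{-1}\mathbf 1$ and $\Sigma^{-1}c$. □
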